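\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\M}{\mathrm{M}}

\begin{document}

\title{Evolutionarily stable norms with almost full cooperation\\ under private assessment at any error rate below one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Indirect reciprocity is hard to sustain when each observer judges actions privately and makes mistakes. The known evolutionarily stable norms work in restricted ranges of the benefit-to-cost ratio and of the error rate, and they lose cooperation as the error rate grows. This study shows that private assessment itself imposes none of these limits. We consider a large population with long-run average payoffs, in which everyone sees who meets whom, actions are perceived with independent errors, and nobody can communicate. For every benefit-to-cost ratio above one, every assessment error rate in $(0,1/2)$, and every positive probability of seeing an action, we construct a deterministic finite-memory norm whose cooperation rate is as close to one as desired. A single mutant using any other strategy, of any order and any memory, loses payoff at least in proportion to how often it departs from the norm. The constant of proportionality does not depend on the population size. The result holds without action errors, and it persists under small action errors and small changes of the parameters. The norm is very complex and its advantage is very small. Thus, what remains to be explained under private assessment is how much can be achieved by simple norms.
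\end{abstract}

\section{Introduction}
People help strangers, and they do so partly because third parties are watching. Indirect reciprocity describes how such help can pay: a donor's conduct changes how the donor is treated later~\cite{NS98}. When the whole population shares one reputation for each person, the theory is well developed. The leading eight norms sustain cooperation~\cite{OI04}, and exact stability conditions are available for all third-order norms with errors~\cite{GHM25}.

Private assessment is much less understood. A donor who punishes a recipient on the basis of a mistaken impression looks like a free-rider to everybody else, so disagreements spread~\cite{Hilbe18}. Fujimoto and Ohtsuki developed a way to compute the resulting distribution of reputations~\cite{FO22}. They used it to show that Simple Standing is an evolutionarily stable strategy (ESS) among the sixteen second-order norms~\cite{FO23}, and later treated the leading eight against unconditional mutants~\cite{FO24}. Their result has three limits. The mutants come from a short list. The benefit-to-cost ratio $b/c$ must lie in a window; against error-free unconditional cooperators, the window for Simple Standing is $1<b/c<2$ in the limit of rare errors~\cite{FO24,MH24}. Finally, a fraction of about $2e_2$ of the cooperation is lost, where $e_2$ is the assessment error rate.

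Other approaches leave the same question open. Generous Scoring is a Nash equilibrium, but mutants are neutral against it~\cite{Schmid21,MH24}. Graded reputations improve the performance of some norms in simulations~\cite{Schmid23}. Gossip restores stability by adding communication~\cite{KKP24}, and Murase and Hilbe showed that some correlation between opinions is indispensable~\cite{MH24}. In the theory of repeated games, cooperation under private monitoring is usually built on indifference~\cite{EV02,Mat04,Sugaya22}, and Heller showed that belief-free equilibria essentially never are evolutionarily stable~\cite{Heller17}. Uniformly strict equilibria have been obtained when monitoring is almost public~\cite{MM06} or when players can talk~\cite{MOP23}.

Here we ask what private assessment permits when neither residents nor mutants are confined to a list of norms. We prove that, in a large population without action errors, almost full cooperation is stable against every single mutant whenever $b>c$ and impressions carry any information at all. Finite memory suffices, and the selection against deviations does not fade as the population grows. As in~\cite{FO23}, everyone sees who meets whom and payoffs are long-run averages. To our knowledge, no earlier result gives strict stability and almost full cooperation at a fixed, large rate of independent errors without communication.

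We first describe the model and two facts about reputations on which the construction rests. We then state the theorem and explain why it holds. Complete proofs are in the Supplementary Material (SI).

\section*{Model}
There are $N$ individuals, labelled by the integers modulo $N$. In each round an ordered pair of distinct individuals, the donor and the recipient, is drawn uniformly at random. The donor cooperates ($x=1$) or defects ($x=0$). Cooperation costs the donor $c>0$ and gives the recipient $b>c$. The intended action is reversed with probability $e_1$.

Everyone sees who the donor and the recipient are. Each individual independently receives a private \emph{impression} $y\in\{0,\frac12,1\}$ of the action, with probabilities
\begin{equation}
K(x,x)=q(1-e_2),\qquad K(x,1-x)=qe_2,\qquad K(x,\tfrac12)=1-q.
\end{equation}
The value $\frac12$ means that the action was missed, and we discard it when $q=1$. There is no communication and no public signal about any action.

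A \emph{norm}, or strategy, is any rule, possibly random, that selects an intended action from what an individual has seen. This includes all past meetings, its own impressions, and the true actions in the rounds in which it took part. For $q=1$ this is the model of~\cite{FO23} with the restriction on norms removed. Indeed, given the reputations that an observer has stored, a binary assessment rule copies the action, reverses it, or ignores it. Its erroneous version can therefore be produced from $y$ or from a private coin. In particular, the second-order norms and the leading eight are among our mutants.

Let one individual, chosen uniformly at random, use a mutant norm $\M$, and let the others use a deterministic wild-type norm $\W$. Over the first $T$ rounds, define the following expectations, each multiplied by $N/T$:
\begin{itemize}
\item $u_\M(T)$, the total payoff of the mutant;
\item $u_\W(T)$, the average total payoff of the other individuals;
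\item $d(T)$, the number of rounds in which the mutant, as a donor, intends an action different from the one that $\W$ prescribes given the mutant's own observations.
\end{itemize}
Thus $d$ is the fraction of the mutant's decisions that depart from $\W$. We say that $\W$ is \emph{stable with margin} $\gamma>0$ if, for every $\M$,
\begin{equation}\label{stable}
\limsup_{T\to\infty}\,\{u_\M(T)-u_\W(T)+\gamma\,d(T)\}\le 0 .
\end{equation}
This is a uniformly strict form of the ESS condition for a finite population~\cite{Schaffer88}. Only mutants that behave like $\W$ in the long run can be neutral.

\section*{Analysis of reputation structure}
Suppose that a donor is to act according to a Boolean function $F$ of its impressions of some earlier actions. We may say that an observer regards the recipient as good when $F=1$. Given the true actions $x=(x_s)$, this happens with probability
\begin{equation}\label{goodness}
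g_F(x)=\sum_y K(x,y)F(y),\qquad K(x,y)=\prod_s K(x_s,y_s).
\end{equation}
Following~\cite{FO22,FO23}, we call $g_F$ the \emph{goodness}. Those studies index goodness by the string of actions that led to it, and they exploit the independence of different observers given that string. We use the same description in the opposite direction. Since $e_2<1/2$, the functions $g_F$ span all functions of $x$. Any desired dependence of a reward on true actions can therefore be produced, up to a positive factor and a constant, by a lottery over rules $F$.

The second fact concerns two donors who apply the same rule to the same earlier actions. The outcomes ``only the first cooperates'' and ``only the second cooperates'' both have probability $g_F(1-g_F)$. Given that the two disagree, which of them cooperated is a fair coin, independent of the entire past. This is von Neumann's method of removing the bias of a coin~\cite{vN51}. Here the coin is made from assessment errors, and it makes old information useless to a mutant.

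\section*{ESS norms}
\begin{theorem}\label{main}
Let $b>c>0$, $0<e_2<1/2$, $0<q\le1$, $e_1=0$, and $\varepsilon>0$. There are $\gamma>0$ and integers $L$ and $N_0$ such that, for every $N\ge N_0$, some deterministic norm $\W$ has the following properties.
\begin{enumerate}
\item[(i)] If everyone uses $\W$, the long-run expected fraction of cooperative rounds is at least $1-\varepsilon$.
\item[(ii)] $\W$ is stable with margin $\gamma$ against every mutant, in the sense of \eqref{stable}.
\item[(iii)] $\W$ stores $O(N\log N)$ bits. Each decision uses at most $L$ impressions, none of which concerns a round in which the donor took part.
\item[(iv)] The same norm $\W$ satisfies (i) and (ii) when $b$, $c$, and $e_2$ are changed by at most $\gamma$ and $0\le e_1\le\gamma$.
\end{enumerate}
The numbers $\gamma$ and $L$ and the constant in (iii) do not depend on $N$.
\end{theorem}

By (iii), the reciprocity is entirely indirect, and the memory amounts to a bounded number of interactions per member of the population. The factor $\log N$ is the space needed to store names. By (iv), stability does not rest on an exact tuning of the norm to the parameters.

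\section*{Conditions for ESS}
Theorem~\ref{main} has no upper bound on $b/c$, and its lower bound is the one that defines the dilemma. The classical condition $q>c/b$~\cite{NS98} is not needed either. Moreover, the cooperation rate can exceed $1-e_2$, which is the largest goodness that a norm with a single noisy binary reputation can give. We now outline the reasons.

{\bf Consensus without gossip:} Most actions are never judged. An action that is selected for a \emph{trial} determines how its author is treated for a long time. The first few donors act on their own impressions, and the later ones follow what those donors appear to have done. This makes the effective assessment error as small as we wish. As in Generous Scoring~\cite{Schmid21}, leniency is then set so that cooperating returns exactly its cost. At this point cooperation is almost full, but every mutant is neutral.

{\bf Strict incentives:} Rare \emph{audits} add a small reward for taking the prescribed action. An auditor does not know the impressions of the audited donor, but both have seen noisy copies of the same actions. Rewards based on such correlation go back to Cr\'emer and McLean~\cite{CM88} and are used in peer prediction~\cite{MRZ05} and in repeated games with communication~\cite{KM98,MOP23}.

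{\bf Finite memory:} The main difficulty is that an audit consists of donations, which must themselves be audited (compare~\cite{Rahman12}). A mutant can improve its guess about an action by looking at the actions that preceded it. Each auditor therefore seems to need a longer record than the donor it audits. We stop this growth in two ways. First, donors act in pairs, and the net reward vanishes unless certain pairs truly disagreed. This makes the earlier history irrelevant to the sign of an incentive. Second, before an audit is decided, other pairs pass a faint copy of the evidence into their own actions. The auditor can then be checked against that copy, two pairs at a time. Only finitely many kinds of audit are ever needed.

\section*{Discussion}
This study asked how much stable cooperation private assessment allows. In a large population with small or no action errors, the answer is almost all of it, for every $b>c$, $0<e_2<1/2$, and $q>0$. The windows in $b/c$ and the losses of cooperation found for simple norms~\cite{FO23,FO24} are properties of those norms. Our result agrees with the finding that opinions must be correlated~\cite{MH24}, and it shows that watching other donors can supply all the correlation that is needed.

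The case $e_1=0$ is the delicate one. Impressions are then independent given the intended actions, with no shared disturbance. For such monitoring, Matsushima showed that pure strategies which ignore uninformative signals can only repeat one-shot equilibrium play~\cite{Mat91}. His induction starts from the first round, whose actions are known in advance. Our norm is not strict in an initial transient, which does not affect long-run payoffs. Afterwards the randomness generated by assessment errors sustains itself. Stationary starting conditions are also used in the study of finite-state equilibria in~\cite{PS12}.

The theorem has limits. The norm is far from second or third order. It keeps records of meetings, uses the labels of individuals as a lottery, and starts from an agreed state of these records. The constants $L$, $N_0$, and $1/\gamma$ given by the proof are enormous, so we do not propose the norm as a description of human behavior. We have not treated large action errors, discounting, or meetings that are themselves hidden. We have also considered one mutant at a time. Groups of mutants that recognize each other~\cite{Robson90}, fixation probabilities~\cite{Hilbe18}, and the evolutionary path to the norm are separate questions.

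In conclusion, independent assessment errors do not by themselves prevent stable and almost full cooperation. Fujimoto and Ohtsuki found that moderate simplicity is favored among second-order norms~\cite{FO23}. A natural next step is to determine how the attainable cooperation and the margin of stability depend on the complexity that a norm is allowed.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

Sections S1--S5 solve an auxiliary problem in which every donation is made by a new donor and $e_1=0$. Section S6 transfers the solution to a finite population. We write
\[
e=e_2,\qquad \rho=1-2e,\qquad r=(1-e)/e,\qquad k(x)=K(x,1)=q(e+\rho x),
\]
so that $K(x,0)=k(1-x)$. The indicator of a statement is written $[\,\cdot\,]$.

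\section{Chains of donations}
A \emph{chain} is a sequence of steps $t=1,2,\dots$, each with a new donor. A \emph{protocol} is a publicly observed finite Markov chain, independent of all actions and impressions. Its state at step $t$ specifies two things. The first is the \emph{rule} $F_t$, a Boolean function of the donor's impressions of the preceding $L$ steps. The second is the recipient of step $t+1$, who is the donor of one of the $L$ steps preceding that step. Impressions of steps before the start are set to $0$.

Given the path of the protocol, the actions have the law
\begin{equation}\label{law}
P(x)=\prod_t g_t^{\,x_t}(1-g_t)^{1-x_t},\qquad g_t=g_{F_t}(x_{t-L},\dots,x_{t-1}).
\end{equation}
The \emph{incentive} $\Delta_t$ is the change in the expected payoff of the donor of step $t$ when $x_t$ is changed from $0$ to $1$ and all later donors follow their rules. It includes the cost $-c$, and it is a function of the protocol state and of the preceding $L$ actions.

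To describe beliefs, fix the true actions before some cutoff. For a function $B$ of the actions between the cutoff and the present, put
\begin{equation}
\langle B\rangle=\sum_x P(x)K(x,y)B(x).
\end{equation}
The sum runs over those actions, and $y$ denotes the donor's impressions of them. Up to a positive factor, $\langle B\rangle$ is the donor's posterior expectation of $B$. We say that $B$ \emph{enforces} $F$ if
\[
(2F(y)-1)\langle B\rangle>0
\]
for all $y$ and all actions before the cutoff. The protocol is \emph{strict} if $\Delta_t$ enforces $F_t$, with cutoff $t-L$, for every $t>2L$ and every possible path.

\begin{proposition}\label{chain}
Let $b>c>0$, $0<e<1/2$, $0<q\le1$, and $\varepsilon'>0$. There is a strict protocol under which the frequency of defection is at most $\varepsilon'$ in every stationary regime. Each of its rules either is the constant $0$ or has goodness strictly between $0$ and $1$.
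\end{proposition}

The arguments below hold for any cutoff that precedes the steps they name. We will take $L$ large enough for this.

\section{Pairs and dossiers}
There are two kinds of step. At a \emph{blank} step the rule is to defect, and no later rule reads the action. The incentive there is $-c$, so blank steps are strict, and we omit them from all sums. The other steps come in \emph{pairs}. A pair $A$ consists of two consecutive steps with the same recipient and the same rule, and this rule reads only steps before $A$.

Let $\xi_A\in\{-1,0,1\}$ be the first action of $A$ minus the second. We call $A$ \emph{split} if $\xi_A\ne0$. If $g$ is the goodness of its rule, each of $\xi_A=\pm1$ has probability $g(1-g)$.

Let $A^+$ be the condition that an observer's impressions of $A$ are $(1,0)$, and $A^-$ the condition that they are $(0,1)$. These have probabilities $\kappa(\xi_A)$ and $\kappa(-\xi_A)$, where
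\[
\kappa(1)=q^2(1-e)^2,\qquad \kappa(0)=q^2e(1-e),\qquad \kappa(-1)=q^2e^2 .
\]
We have
\begin{equation}\label{kappa}
\kappa(\xi)-\kappa(-\xi)=q^2\rho\,\xi,\qquad
\kappa(\xi)+\kappa(-\xi)=q^2\{2e(1-e)+\rho^2\xi^2\}.
\end{equation}
Hence $1$, $\kappa(\xi)$, and $\kappa(-\xi)$ form a basis of the functions of $\xi$. Define
\[
Q(\xi)=\xi-\frac{r^2-1}{r^2+1}\,\xi^2 .
\]
The likelihood ratio of $\xi_A=1$ to $\xi_A=-1$ is at most $r^2$, with equality exactly under $A^+$. Therefore
\begin{equation}\label{gate}
\sum_{x_A:\ \xi_A=\pm1}K(x_A,y_A)\,Q(\xi_A)\quad
\begin{cases}=0&\text{if $A^+$ holds},\\ <0&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{twin}
Let a pair $A$ have goodness $g$, and let $B$ be a function of earlier actions. Suppose that its first and second donors receive the rewards $-[\xi_A=-1]B$ and $-[\xi_A=1]B$, respectively. Then the resulting $\langle\text{incentive}\rangle$ of each donor is a positive multiple of $\langle gB\rangle$, where the last sum is over the steps before $A$. With the rewards $[\xi_A=1]B$ and $[\xi_A=-1]B$, it is a positive multiple of $\langle(1-g)B\rangle$. The multiples depend only on the donor's impression of the first step of $A$.
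\end{lemma}

\begin{proof}
Write $x_1,x_2$ for the two actions. The rewards $-(1-x_1)x_2B$ and $-x_1(1-x_2)B$ have slopes $x_2B$ and $x_1B$ in the donor's own action. Averaging over $x_2$ gives $gB$. Summing over $x_1$, with the second donor's impression $y_1$, gives $K(1,y_1)gB$. The other case is the same with $1-x_2$ and $1-x_1$.
\end{proof}

A \emph{dossier} $D$ consists of some pairs, called \emph{ports}, and some further steps, called \emph{inner}. Its \emph{reduced state} $z$ lists $\xi_A$ for each port and the action at each inner step. Let $E$ be the event that all ports are split. On $E$, the reduced state determines all the actions $x_D$.

A rule is \emph{admissible} for $D$ if it has the form
\[
G=[f(y_{\rm in})>0]\ \wedge\ (\text{conditions $A^+$ or $A^-$ on ports, at most one per port}).
\]
Here $f$ is an affine function of the inner impressions that vanishes at no possible impression. The goodness of such a rule depends only on $z$.

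The \emph{basis rules} of $D$ require one fixed pattern in $\{0,1\}$ of the inner impressions and, for each port, one of $A^+$, $A^-$, or nothing. They are admissible, with $f=\frac14-(\text{$\ell^1$ distance to the pattern})$. By \eqref{kappa} and the independence of the two functions $k(x)$ and $k(1-x)$, their goodnesses form a basis of the functions of $z$. These goodnesses are all positive.

\begin{lemma}\label{invert}
For each admissible $G$ there is a function $B_G$ of $z$, vanishing outside $E$, such that for all $y_D$,
\begin{equation}\label{sign}
(2G(y_D)-1)\sum_{x_D\in E}K(x_D,y_D)B_G(x_D)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat x_s=\frac12+(x_s-\frac12)/\rho$, and put
\[
B_G=[E]\Big\{f(\hat x_{\rm in})+\Lambda\sum Q(\pm\xi_A)\Big\},
\]
where the sum has one term for each condition $A^\pm$ in $G$. After normalization, $K(\cdot,y_D)$ is a product measure on $E$, under which $\hat x_s$ has mean $y_s$. The first term thus has mean $f(y_{\rm in})$. By \eqref{gate}, the second has mean zero if all the conditions hold and negative mean otherwise. Take $\Lambda$ large.
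\end{proof}

Lemma~\ref{invert} uses a uniform prior on $E$. The next notion compares the actual prior with it. Let $\mu(x_D)$ be the sum of $P(x)K(x_{\rm out},y_{\rm out})$ over the actions outside $D$, from the cutoff to the present. Then $\langle B\rangle=\sum\mu(x_D)K(x_D,y_D)B(x_D)$ for functions $B$ of $x_D$.

We call $D$ \emph{$\omega$-sealed} if there is a positive function $\nu$ on $E$, determined by the protocol path alone, such that
\[
\max_E\ \mu/\nu\ \le\ \omega\,\min_E\ \mu/\nu
\]
for all outside impressions and all actions before the cutoff. The function $B_G/\nu$ is understood to be zero outside $E$. If $D$ is $1$-sealed, then $B_G/\nu$ enforces $G$.

\begin{lemma}\label{anchor}
Suppose that all steps after a pair $A_0$, up to the present, have rules that read only $A_0$ and later steps. Then any dossier that consists of the port $A_0$ and all these later steps is $1$-sealed.
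\end{lemma}

\begin{proof}
On $E$, the factor of $A_0$ in \eqref{law} is the same for $\xi_{A_0}=1$ and $\xi_{A_0}=-1$. The sum over the steps before $A_0$ is therefore constant on $E$. Let $\nu$ be the product of the factors of the later steps.
\end{proof}

\section{Construction of the protocol}
The chain is divided into \emph{sessions}. A session is a blank step followed by pairs that share one recipient. The blank step is addressed to the recipient of the previous step. After each pair, a lottery decides whether the session continues or which session comes next. Its outcome is revealed at the following step. Below, $A$ denotes the pair that has just ended.

\subsection*{Trials}
A trial is a session with at most $\ell$ pairs. There are three kinds.
\begin{itemize}
\item An \emph{ordinary trial} of a step $v$ of $A$ is addressed to the donor of $v$. Its first $n$ pairs are \emph{votes}, with rule $[y_v>\frac34]$. The remaining pairs are \emph{followers}, which use the mean $\bar y$ of their $2n$ impressions of the votes. With probability $\lambda$ the trial is \emph{stern}, and all followers use $[\bar y>y_*]$. Otherwise it is \emph{lenient}, and they use $[\bar y>1/(8n)]$.
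\item A \emph{comparative trial} of the first step of $A$ is addressed to its donor. All its pairs use the same rule, which is $A^+$ or the negation of $A^-$, with probability $\frac12$ each. For the second step of $A$, interchange $+$ and $-$.
\item An \emph{idle trial} is addressed to the donor of its own blank step, and its pairs use the rule $A^+$.
\end{itemize}
Given $x_v$, the impressions that a follower has of the votes are independent with mean $\frac12+q\rho\{k(x_v)-\frac12\}$. We choose $y_*$ irrational and strictly between the two values of this mean.

\subsection*{Audits}
An audit concerns a dossier $D$ that has $A$ as its last port. It takes two sessions. The first is addressed to the donor of its own blank step and contains the following pairs, in order.
\begin{enumerate}
\item A \emph{buffer} $U$, with rule $A^+$. Let $D^+$ be $D$ with the additional port $U$. Let $G_1,\dots,G_J$ be the basis rules of $D^+$, with goodnesses $g_1(z),\dots,g_J(z)$.
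\item A sequence of $mJ$ \emph{coins}. The rule of a coin is to cooperate exactly when both impressions of the preceding pair are $1$. The coins are divided into $J$ \emph{pads} of $m$ coins each.
\item \emph{Helpers} $H_1,\dots,H_J$. The rule of $H_j$ is $G_j\wedge(C^+\text{ for all coins $C$ in pad }j)$.
\end{enumerate}
The second session has one pair, the \emph{test} $V$. It is addressed to a donor of $A$ or of a helper. Its rule is either
\begin{equation}\label{test}
G\ \wedge\ (C^+\text{ for all coins }C)\ \wedge\ (H^+\text{ for all helpers }H)
\end{equation}
or the negation of this, where $G$ is a basis rule of $D^+$. The recipient and the rule are drawn by a lottery to be fixed in Section S4.

Note that the rule of a coin is symmetric in the two steps that it reads. Also, helpers do not read one another, and each coin is read by only one helper.

\subsection*{The dossiers that are audited}
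Every trial pair, buffer, and coin has an \emph{anchor}, which is an earlier pair:
\begin{itemize}
\item for a pair in a comparative or idle trial, the pair just before that trial;
\item for a pair in an ordinary trial, the pair just before the \emph{preceding} session, which will always be a trial;
\item for a buffer, the preceding pair, and for a coin, the pair two places earlier.
\end{itemize}
The \emph{anchored dossier} of such a pair has the anchor and the pair itself as ports, and all steps between them as inner steps. The hypothesis of Lemma~\ref{anchor} holds in each case. There are at most $4\ell$ inner steps. Moreover, the rule of the pair, or its negation, is admissible for the dossier obtained by deleting the pair.

Helpers and tests have \emph{small dossiers}, with no inner steps. Those of a helper $H$ are $\{C,H\}$, for $C$ in its pad. Those of a test $V$ are $\{H,V\}$, $\{U,H,V\}$, and $\{C,H,V\}$, for each helper $H$ and each $C$ in the pad of $H$.

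\subsection*{The lottery after a pair}
After a trial pair, the trial continues with probability $\sigma=1-p-\alpha$. An ordinary trial of each of its two steps begins with probability $p/2$. An audit of its anchored dossier begins with probability $\alpha$.

After a pair in an audit, the audit continues with probability $\frac12$. A comparative trial of each of its two steps begins with probability $p'/2$. A new audit begins with probability $\frac14$, shared equally among the dossiers of the pair. An idle trial takes the remaining probability.

After the $\ell$-th pair of a trial and after a test, ``continuing'' means starting an idle trial. The chain also begins with an idle trial.

\subsection*{Choice of constants}
Take $\delta\le1/10$ with $2\delta<c/b<1-5\delta$. By the law of large numbers, we can choose $n$ so that a stern follower differs from $x_v$ with probability at most $\delta$, and a lenient follower defects with probability at most $\delta$, for either value of $x_v$. Choose
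\[
p\le\min(\delta/n,\ q^2\rho/16),\qquad \alpha=\delta p,\qquad \ell>n\ \text{ with }\ \sigma^{\ell-1}\le\delta .
\]
The expected number of pairs in a trial, $\bar\ell=\sum_{i=1}^{\ell}\sigma^{i-1}$, satisfies $1-2\delta\le p\bar\ell\le1$.

Let $s_i$ be the increase in the probability of cooperation at the $i$-th pair of an ordinary trial when $x_v$ changes from $0$ to $1$. Cooperating at $v$ then brings $p\sum_i\sigma^{i-1}s_i$ additional cooperations in expectation. This is at least $(1-3\delta)(1-2\delta)\ge1-5\delta$ if the trial is stern, and it lies in $[0,2\delta]$ if the trial is lenient. We can therefore choose $\lambda$ so that its mean is exactly $c/b$, and then
\begin{equation}\label{lambda}
\lambda\le\frac{c}{b(1-5\delta)}<1 .
\end{equation}

In a comparative trial of the first step of $A$, the mean goodness is $(1+q^2\rho\,\xi_A)/2$ by \eqref{kappa}. For the second step the sign of $\xi_A$ is reversed. We take $p'=2c/(bq^2\rho\bar\ell)\le\frac14$, so that cooperating again brings exactly $c/b$ additional cooperations. Thus, \emph{at every non-blank step, trials cancel the cost exactly, whatever the earlier actions were.} The whole incentive comes from tests.

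Every buffered dossier $D^+$ has at most four ports and $4\ell$ inner steps. So there are finitely many shapes, and $J\le J_*$ for a number $J_*$ that does not depend on $m$. Choose $\theta>0$ so that, for all these shapes:
\begin{enumerate}
\item[(a)] inequality \eqref{sign} for the basis rules survives multiplication of its terms by arbitrary weights in $[1,1+\theta]$;
\item[(b)] $g_1,\dots,g_J$ remain a basis when each is multiplied by an arbitrary function with values in $[1,1+\theta]$.
\end{enumerate}
The goodness of a helper, and that of the rule \eqref{test}, is at most $\eta=(1-e)^{2m}$. Choose $m$ so large that
\begin{equation}\label{omega}
\omega=\Big(\frac{1+r^2\eta}{1-\eta}\Big)^{2J_*+2}\quad\text{satisfies}\quad\omega^2\le1+\theta .
\end{equation}
We will use the following estimate repeatedly. If a helper step has goodness $g$, and $a(0),a(1)>0$ satisfy $a(1)\le r^2a(0)$, then
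\begin{equation}\label{faint}
(1-\eta)\,a(0)\le(1-g)\,a(0)+g\,a(1)\le(1+r^2\eta)\,a(0).
\end{equation}
This applies whenever $a$ is a product of at most two factors of the form $K(\cdot,y)$. Such factors include $k(x)$ and $k(1-x)$.

\begin{lemma}\label{small}
Every audited dossier $D$ is $\omega$-sealed when its audit begins, and $D^+$ is $\omega$-sealed just after the buffer.
\end{lemma}

\begin{proof}
Anchored dossiers are covered by Lemma~\ref{anchor}. Let $D$ be small. Fix all actions outside $D$ other than those of the helpers of the audit to which its ports belong. We examine how the factors in \eqref{law} vary on $E$.

The factors of the buffer and of the coins do not vary, because the own factor of a split pair and the rule of the next coin are both symmetric.

A helper or test in $D$ contributes $g(1-g)$, where $g$ is the goodness of its un-negated rule. Here $1-g\in[1-\eta,1]$, and $g$ is a product. Let $\nu$ be the product of those factors $\kappa(\pm\xi_A)$ of these $g$ that concern ports $A$ of $D$. The remaining factors are fixed, except for the factors $k(x)$ or $k(1-x)$ that the test attaches to helper steps outside $D$.

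Now sum over each helper step outside $D$, including its likelihood $K$ and the factor just mentioned, if present. By \eqref{faint}, the result varies by at most $(1+r^2\eta)/(1-\eta)$. There are at most $2J_*$ such steps and two factors $1-g$. Hence the total, divided by $\nu$, varies by at most $\omega$. This bound is preserved when we sum over the actions that were fixed.

Finally, the buffer multiplies $\mu$ by $\kappa(\xi_A)\{1-\kappa(\xi_A)\}$ when it is split. We include this factor in $\nu$.
\end{proof}

We write $E^+$ and $\nu^+$ for the event and the weight that belong to $D^+$.

\section{Calculation of incentives}
\subsection*{Rewards that a test can pay}
Consider one audit, and let $z$ be the reduced state of $D^+$. The goodness of \eqref{test} is $g_G(z)\Pi$, where
\[
\Pi=\prod_C\kappa(\xi_C)\prod_H\kappa(\xi_H).
\]
Let $v$ be a step of $A$ or of a helper, and let $S_v=\sum_j\beta_{vj}g_j$ be any function of $z$. With probability proportional to $|\beta_{vj}|$, address the test to the donor of $v$ and use $G=G_j$, negating the rule if $\beta_{vj}<0$.

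We can scale these probabilities to compensate for the factor $2b$ and for the fixed positive probability of reaching the test from $v$. The expected reward of this donor from the audit is then
\begin{equation}\label{bonus}
\zeta\,\E[S_v(z)\Pi]+\text{a constant independent of all actions}.
\end{equation}
Here $\zeta>0$ is common to all audits and all $v$. It will be chosen small, and the unused probability goes to an idle trial. We omit $\zeta$ from now on.

In particular, \emph{an audit of $D$ can pay each donor of $A$ an arbitrary function $R$ of the reduced state of $D$.} To see this, note that when $U$ is split, the conditional expectation of $\Pi$ given the actions up to $U$ is a positive function $\Gamma(z)$. Take
\[
S_v(z)=\frac{\xi_U^2\,R}{2\kappa(\xi_A)\{1-\kappa(\xi_A)\}\,\Gamma(z)} .
\]
The conditional expectation of $S_v\Pi$, given the actions up to $A$, is exactly $R$. Rewards from the different dossiers of one pair add. We now choose the rewards for each type of pair.

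\subsection*{Trial pairs, buffers, and coins}
Let the pair have rule $F$ and goodness $g$. Delete the pair from its anchored dossier. The remaining dossier is $1$-sealed just before the pair acts, with some weight $\nu$. If $F$ is admissible for it, put $B=B_F/(\nu g)$. If the negation $\bar F$ is admissible, put $B=-B_{\bar F}/(\nu g)$.

Then $gB$ enforces $F$ by Lemma~\ref{invert}. The first two rewards in Lemma~\ref{twin} are functions of the reduced state of the anchored dossier, so its audit can pay them. Both donors have strict incentives.

\subsection*{Helpers}
Consider $H=H_j$, whose goodness is $g=g_j(z)\prod_{C\in\text{pad }j}\kappa(\xi_C)$. Its donors are paid in two ways.

First, they are paid by the test of their own audit. In \eqref{bonus}, take $S_v=B_{G_j}/\nu^+$ for the first donor and $S_v=-B_{G_j}/\nu^+$ for the second. If the two actions are $x_1,x_2$, then $\kappa(\xi_H)=k(x_1)k(1-x_2)$. So the slope of the reward in either donor's own action is $q\rho\,B_{G_j}/\nu^+$, multiplied by $\prod_C\kappa(\xi_C)$ and by one factor $k(x)$ or $k(1-x)$ for each of the other helper steps.

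To compute $\langle\text{incentive}\rangle$, fix $x_{D^+}\in E^+$ and sum over the other helper steps, past and future. By \eqref{faint}, this gives a factor that varies by at most $\omega$ over all values of $x_{D^+}$ and of the coins. Without that factor, the sum over the coins is the same for all $x_{D^+}\in E^+$, because the first coin reads $U$ symmetrically. By Lemma~\ref{small}, we obtain a positive multiple of the sum in \eqref{sign} for $G_j$, with weights in $[1,\omega^2]$. By (a) and \eqref{omega}, this contribution has the sign of $2G_j(y)-1$.

Second, for each coin $C$ in the pad, the audit of $\{C,H\}$ pays the first two rewards of Lemma~\ref{twin} with
\[
B=\Lambda\,Q(\xi_C)/\kappa(\xi_C).
\]
Fix the actions up to and including $U$, and sum over the coins and the earlier helpers. In the sum for $\langle gB\rangle$, every factor other than $K(x_C,y_C)Q(\xi_C)$ is invariant under swapping the two actions of $C$. Indeed, the next coin reads $C$ symmetrically, no earlier helper reads $C$, and $\kappa(\xi_C)$ has been cancelled from $g$. By \eqref{gate}, the partial sum is zero if $C^+$ holds and negative otherwise.

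If $C^+$ holds for the whole pad, only the first contribution remains, and it has the required sign. Otherwise the rule prescribes defection. The partial sums of both contributions depend only on $x_{D^+}$ and on the impressions of the coins and helpers, so they take finitely many values. For $\Lambda$ large, the total partial sum is negative in all these cases. Hence $\langle\text{incentive}\rangle<0$, as required.

\subsection*{Tests}
Let $g=g_G(z)\Pi$ be the goodness of \eqref{test}. We look for a function $B$ such that $gB$ enforces \eqref{test} and each term of $B$ involves at most two pairs. Put
\begin{equation}\label{Btest}
B=\sum_{j=1}^Ja_j\Psi_j+\Lambda_1\sum_CB_C+\Lambda_2\sum_HB_H,
\end{equation}
where, with $H(C)$ the helper whose pad contains $C$,
\[
\Psi_j=\frac{\xi_U^2\,\xi_{H_j}^2}{\kappa(\xi_{H_j})^2},\qquad
B_C=\frac{Q(\xi_C)}{\kappa(\xi_C)\,\kappa(\xi_{H(C)})^2},\qquad
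B_H=\frac{Q(\xi_H)}{\kappa(\xi_H)} .
\]
Fix the actions up to and including $U$. For a function $X$, let $\{X\}$ denote the sum of $PKgX$ over the coins and helpers, where $P$ and $K$ include only the factors of those steps. We make three observations.

{\bf 1. Helper conditions.} In $\{B_H\}$, every factor other than $K(x_H,y_H)Q(\xi_H)$ is symmetric in the two actions of $H$. By \eqref{gate}, $\{B_H\}$ is zero if $H^+$ holds and negative otherwise.

{\bf 2. Coin conditions.} Suppose that $H^+$ holds for $H=H(C)$. Then $K(x_H,y_H)=\kappa(\xi_H)$, and $g$ contains another factor $\kappa(\xi_H)$. Both are cancelled in $\{B_C\}$, so the sum over $x_H$ equals $1$. What remains, apart from $K(x_C,y_C)Q(\xi_C)$, is symmetric in the two actions of $C$. Thus $\{B_C\}$ is zero if $C^+$ holds and negative otherwise.

{\bf 3. The evidence.} Suppose that all the conditions $C^+$ and $H^+$ hold. Let $h_i=g_i(z)\prod_{C\in\text{pad }i}\kappa(\xi_C)$ be the goodness of $H_i$. Then $\{\Psi_j\}=\xi_U^2\,g_G(z)\,\psi_j(z)$, where
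\[
\psi_j(z)=\sum_{\rm coins}P(\text{coins}\mid U\text{ split})\prod_C\kappa(\xi_C)^2\cdot2h_j(1-h_j)\prod_{i\ne j}\E\big[\kappa(\xi_{H_i})^2\,\big|\,z,\text{coins}\big].
\]
This formula defines $\psi_j$ for every $z$. By \eqref{faint}, $\psi_j$ is a positive constant times $g_j$ times a function with values in $[1,\omega]$. By (b), the $\psi_j$ form a basis. We can therefore choose the $a_j$ so that, exactly,
\[
\sum_ja_j\psi_j=\frac{B_G}{\nu^+g_G}.
\]
Since $B_G$ vanishes unless $U$ is split, this gives $\{\sum_ja_j\Psi_j\}=B_G/\nu^+$.

If all coin and helper conditions hold, the last two sums in \eqref{Btest} contribute zero. Then $\langle gB\rangle$ has the sign of $2G(y)-1$, by Lemma~\ref{small} and (a). The partial sums $\{\cdot\}$ take finitely many values. We may thus choose $\Lambda_1$ so that $\{B\}<0$ whenever all helper conditions hold but a coin condition fails. We then choose $\Lambda_2$ so that $\{B\}<0$ whenever a helper condition fails. Hence $gB$ enforces \eqref{test}.

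If the test uses \eqref{test}, pay the first two rewards of Lemma~\ref{twin} with this $B$. If it uses the negation, its goodness is $1-g$, and we pay the last two rewards with $-B$. In either case the reward is a sum of functions on the small dossiers $\{U,H,V\}$, $\{C,H,V\}$, and $\{H,V\}$. The audits of these dossiers can pay it.

\subsection*{Finiteness}
Sessions have bounded length. Let $L$ be eight times the largest length. Every rule, recipient, and dossier used above lies within the preceding $L$ steps.

The rewards chosen for the helpers and the test of an audit depend on the shape of its dossier, on $\nu^+$, and on the rule of the test. They do not depend on the reward $R$ that this audit was asked to pay. Also, $\nu^+$ is determined by recent rules. Consequently all coefficients $\beta_{vj}$ are determined by the kinds, rules, recipients, and dossiers of the last $L$ steps, described by their relative positions.

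These data take finitely many values, and we use them as the state of the protocol. A single $\zeta>0$ then makes the probabilities in every test lottery sum to at most one. The protocol is finite and strict. Every non-blank rule takes both values, so its goodness lies in $(0,1)$.

\section{Calculation of the cooperation rate}
Consider a stationary regime, and measure all rates per pair. Let $a$ be the fraction of pairs that belong to audits. A trial pair is followed by an audit pair with probability $\alpha$, and an audit pair is followed by one with probability at most $\frac34$. Hence $a\le4\alpha=4\delta p$.

Trials begin at rate at most $1/\bar\ell\le2p$, so they reach their $\ell$-th pair at rate at most $2p\delta$. Comparative and idle trials therefore begin at rate at most $a+2p\delta\le6\delta p$, and they contain a fraction at most $6\delta$ of the pairs. Votes make up a fraction at most $np\le\delta$.

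Let $\chi$ be the frequency of defection among non-blank steps. Stern trials of a defection begin at rate at most $\lambda p\chi$, so they contain a fraction at most $\lambda\chi$ of the pairs. A follower in any other ordinary trial defects with probability at most $\delta$. Adding these contributions gives
\[
\chi\le\lambda\chi+\delta+\delta+6\delta+4\delta p\le\lambda\chi+12\delta .
\]
Blank steps occur at rate at most $2p+a\le6\delta$ per pair. The overall frequency of defection is therefore at most
\[
\frac{12\delta}{1-\lambda}+3\delta .
\]
By \eqref{lambda}, this tends to zero with $\delta$. This completes the proof of Proposition~\ref{chain}.\qed

\section{From chains to a finite population}
We now prove Theorem~\ref{main}. Fix the protocol of Proposition~\ref{chain} with $\varepsilon'=\varepsilon/4$, and fix an integer $n_{\rm c}\ge4/\varepsilon$. Constants in $O(\cdot)$ do not depend on $N$, $T$, or the mutant.

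\subsection*{Definition of the norm}
Every individual keeps track of $n_{\rm c}N$ chains. The \emph{record} of a chain consists of its protocol state and the names of its last $2L$ donors, who are distinct. The record lies on the \emph{pile} of the recipient of its next step. In addition, each individual keeps its own impressions of the last $L$ steps of each chain.

Suppose that donor $i$ meets recipient $j$. The round is \emph{void} if the pile of $j$ is empty, or if $i$ is one of the last $2L$ donors of the top chain of that pile. In a void round the donor defects and nothing is updated.

Otherwise, the round is the next step of the top chain. The transition of the protocol is determined by the number $((i-j)\bmod N)/N$, using a partition of $[0,1)$ into intervals whose lengths are the transition probabilities. The donor applies the resulting rule to its own impressions. The updated record is put on top of the pile of its next recipient.

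Records and piles depend only on the meetings, so everybody agrees on them. Their initial value is chosen below, and the initial impressions are $0$.

The recipients of the last $L$ steps of a chain are among its last $2L$ donors. Hence a donor has taken no part in the steps that it reads, which proves (iii). Moreover, each impression is used in at most one decision. Given the meetings, the actions of the residents therefore follow \eqref{law}.

The next donor of a chain is uniform among $N-2L$ individuals. Thus, given the past, each transition has the intended law up to an error $O(1/N)$, and no transition of intended probability zero occurs.

\subsection*{Frequency of void rounds}
Let $\mathcal P$ be the transition matrix of one record when it is at the top of the selected pile, including the possibility of a void round. It commutes with cyclic shifts of the labels, so it has a shift-invariant stationary law $\pi$. Under $\pi$, the location of the record is uniform.

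Give each arrangement of the records in ordered piles the weight $\prod\pi(\text{record})$. This is the product form of a last-in-first-out queueing network~\cite{Kelly79}, and we check that it is stationary. An arrangement can be entered in one way for each pile. If the pile is nonempty, its top record has just been updated; summing over the previous value of this record and using $\pi\mathcal P=\pi$ gives $1/N$ times the weight of the arrangement. If the pile is empty, it has just been selected, which gives the same amount. The total is the weight of the arrangement.

Since the locations are uniform under $\pi$, the pile sizes are uniform over all ways of writing $n_{\rm c}N$ as an ordered sum of $N$ nonnegative integers. A given pile is empty with probability $(N-1)/(n_{\rm c}N+N-1)<1/n_{\rm c}$. The stationary frequency of void rounds is thus at most
\[
\frac1{n_{\rm c}}+\frac{2L}{N-1}\le\frac\varepsilon2
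\]
for large $N$. By averaging, some initial arrangement has a long-run expected frequency of void rounds no larger than this. We make that arrangement part of $\W$.

\subsection*{Cooperation}
In the auxiliary problem, the protocol state and the last $L$ actions form a finite Markov chain. By Proposition~\ref{chain}, there is a $T_0$ such that, from any state, the expected fraction of defections in the next $T_0$ steps is at most $\varepsilon/3$. By continuity, the bound $\varepsilon/2$ holds for the chains in the population, provided that $N$ is large and $(e_1,e_2)$ is close to its original value.

Divide each chain into blocks of $T_0$ steps, and apply this bound conditionally at the start of each block. The blocks started in the first $T$ rounds contain at most $T+n_{\rm c}NT_0$ steps. Adding the void rounds and letting $T\to\infty$ proves (i), also for the perturbed parameters.

\subsection*{Beliefs of a mutant}
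Suppose that the mutant is the donor at step $t>2L$ of some chain. Condition on all meetings so far, on everything the mutant has seen, and on the true actions of this chain before step $t-L$.

The joint probability of the history is a product of three kinds of factor. These are the goodness factors for the actions of residents, the factors $K$ for the mutant's impressions, and the factors for the mutant's own choices, which depend only on what it has seen. The mutant took no part in steps $t-L,\dots,t-1$. The actions in these steps therefore appear only in $P(x)K(x,y)$, and their posterior is proportional to this product.

Strictness consists of finitely many strict inequalities for this posterior. They are continuous in $(b,c,e_1,e_2)$ when the protocol is held fixed. So there is a $\gamma>0$ such that, throughout the range of parameters in (iv), departing from $F_t$ loses at least $2\gamma$ in expectation in the auxiliary problem. We may also assume that $(1-2e_1)c\ge2\gamma$ in this range, and that the range is small enough for the bound on cooperation above.

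\subsection*{Effect of one deviation}
Let $Z$ be the mutant's total payoff minus the average total payoff of the others. Suppose that the mutant departs from $\W$ in one round and follows $\W$ afterwards. In a void round, this lowers the expectation of $Z$ by at least $(1-2e_1)c\ge2\gamma$.

Now let the round be step $t>2L$ of a chain. The other chains and all meetings are unaffected. It is convenient to give each chain its own independent sequence of differences $i-j$, consumed whenever it is at the top of the selected pile. Its future is then defined regardless of when it is served.

Given the meetings, couple the continuations after $x_t=1$ and $x_t=0$. Non-blank goodnesses are bounded away from $0$ and $1$, so the two actions at each later step agree with probability bounded below. After $L$ consecutive agreements they agree forever. The probability of any disagreement at or after step $t+s$ is therefore $O(\vartheta^s)$, for a constant $\vartheta<1$.

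The effect on the expectation of $Z$ has three parts.
\begin{enumerate}
\item The mutant's cost at step $t$, together with the donations addressed to it as the donor of step $t$, gives the effect computed in the auxiliary problem up to $O(1/N)$. This is at most $-2\gamma+O(1/N)$.
\item Any other change in the mutant's payoff requires it to be the donor at a later step $t+s$. This has probability at most $1/(N-2L)$ for each $s$, so the contribution is $\sum_sO(\vartheta^s/N)=O(1/N)$.
\item The total payoff of the others changes by $O(1)$, so their average changes by $O(1/N)$.
\end{enumerate}
For $N\ge N_0$, the expected effect of the deviation is thus at most $-\gamma$.

\subsection*{Arbitrary mutants}
Let $\M_\tau$ follow $\M$ in the first $\tau$ rounds and $\W$ afterwards. Evaluate $Z$ over the first $T$ rounds. Under $\M_0=\W$ its expectation is zero, because the mutant's label is uniform. The norms $\M_\tau$ and $\M_{\tau-1}$ differ only through a possible deviation in round $\tau$, which is followed by $\W$. We sum the preceding estimate over $\tau=1,\dots,T$.

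Two corrections arise. The first $2L$ steps of each chain contribute $O(1)$ per chain. We must also remove the effects that fall after round $T$. If a chain has completed $t_T$ steps by then, these are at most $\sum_{t\le t_T}O(\vartheta^{\,t_T-t})=O(1)$ for that chain. There are $n_{\rm c}N$ chains, so
\[
\E[Z]\le-\gamma\,\E[\text{number of deviations}]+O(N).
\]
Multiplying by $N/T$ gives
\[
u_\M(T)-u_\W(T)\le-\gamma\,d(T)+O(N^2/T),
\]
uniformly in $\M$ and in the parameters of (iv). This proves (ii) and (iv), and completes the proof of Theorem~\ref{main}.\qed

\end{document}
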